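\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{{\bm i}}
\newcommand{\be}{{\bm e}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\bar}{\overline}

\begin{document}
\title[Two-Fit Debiased Machine Learning]{Two-Fit Debiased Machine Learning and the Minimax Value of Refitting under Multiway Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many times a black-box learner must be fitted for debiased machine learning with $K$-way clustered data. Multiway cross-fitting with $S$ folds takes $S^K$ fits, while the theory for a single fit restricts the learner's complexity or stability. For smooth GMM models we show that two fits give oracle inference without either restriction. With $n$ clusters in the shortest dimension, a non-degenerate score, and errors of order $o(n^{-1/4})$ in and out of sample, one refit omitting $\sqrt n$ clusters per dimension is enough. We then find the minimax mean squared error for the average treatment effect in balanced arrays, over all adaptive procedures that use the data and the predictions at the observed cells of $L\ge2$ fits, each omitting at most $m\le n/2$ clusters per dimension. If the score and its errors are degenerate of order $r$, where $r=1$ imposes no degeneracy, the risk is of order
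\[
n^{-r}+b^2+\delta^2/m^r+\tau^2/(Lm^r).
\]
Here $b\le\delta\le\tau\le1$ bound the bias, out-of-sample error and in-sample error of the fitted score. Thus, if $\tau\asymp\delta$, unlimited refitting improves on two fits only by a constant factor. If $\tau$ is fixed, $m=n/S$, and the bias and out-of-sample error are negligible, efficiency takes exactly $S^r$ fits, provided a suitable orthogonal array exists, as it always does for $r=1$ or $K\le3$.
\end{abstract}

\maketitle

\section{Introduction}

Debiased machine learning (DML) estimates a low-dimensional parameter from orthogonal moments whose nuisance functions are fitted by flexible methods; see Chernozhukov et al.\ (2018). Much of its appeal comes from treating the learner as a black box, of which only predictive accuracy is required. Cross-fitting makes this possible by never evaluating a fit on its own training data.

Under multiway clustering this protection is expensive. An evaluation cell may share no firm, market or other cluster with the training data. The scheme of Chiang, Kato, Ma and Sasaki (2022) therefore splits each of the $K$ dimensions into $S$ folds and fits the learner $S^K$ times, each time on a fraction $(1-1/S)^K$ of the cells. A small $S$ leaves the learner little data, and a large $S$ multiplies the computation.

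Chen and Chiang (2026) respond by fitting once, on the full sample. Their maximal inequalities justify this when the fitted scores lie in a VC-type class whose dimension is of smaller order than $\sqrt n$, where $n$ is the smallest number of clusters. With a few dozen clusters, that condition says little about forests or networks of ordinary size. The stability approach of Chen, Syrgkanis and Austern (2022) for independent data replaces complexity by another property internal to the learner. Balkus, Laith and Hejazi (2026) and Gradina (2026) retain cross-fitting and study how to assign dependent units to folds. None of this work determines how much refitting is needed if the learner is a black box and is to be trained on nearly all of the data.

This paper answers that question. We first show that two fits suffice for smooth GMM models. The full-sample moment is corrected by comparing it, on a small random box of cells, with one refit that omits the clusters of that box. The comparison cancels the sampling noise in the score and leaves an estimate of the overfitting. For a non-degenerate score and errors of order $o(n^{-1/4})$ in and out of sample, a box of side $\sqrt n$ gives oracle inference for any fixed $K$. If the learner also attains its rate on small samples, a variant dispenses with in-sample accuracy and uses each cell for training at most once.

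Our main result gives the value of any number of fits for estimating the average treatment effect in a balanced array. A procedure chooses $L$ training boxes adaptively, each omitting at most $m\le n/2$ clusters per dimension. It receives the predictions at all observed cells and may combine them with the data in any way. We allow the score and its errors to be degenerate of order $r$, so that the oracle variance is $O(n^{-r})$. Let $b\le\delta\le\tau\le1$ bound the bias, out-of-sample error and in-sample error of the fitted score, and put $S=n/m$. For $L\ge2$ the minimax risk $\risk_L$ satisfies
\[
n^r\risk_L\asymp 1+n^rb^2+S^r\delta^2+S^r\tau^2/L .
\]
Refitting removes the last term but not the one before it. We also find the risk for one fit, and sharp constants in two asymptotic regimes. When $S$ and $\tau$ are fixed and the other errors are negligible, efficiency needs $S^r$ fits, and that many suffice if an orthogonal array of strength $r$ and index one exists. In this regime the customary $S^K$ fits are necessary under complete degeneracy, whereas $S$ are enough in the usual non-degenerate case.

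The minimax analysis builds on the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025), whose product-rate bounds correspond to our term $b^2$. There the nuisance estimates come from an independent sample, so neither overfitting nor refitting arises. For independent data, Velez (2026) shows that $O(\sqrt n)$ folds are valid under fourth-root rates and uses stability to go further. Nachum, Urbanke and Weinberger (2025) construct learners for which cross-validation is no better, in order, than one hold-out set. These last results concern particular estimators, while our lower bounds cover every procedure in the query model above. Kim and Barber (2023) use a related query model to study tests of stability.

Several ingredients are borrowed. Our correction is the difference estimator of survey sampling (S\"arndal, Swensson and Wretman, 1992), which Magnusson et al.\ (2020) apply to leave-one-out cross-validation. Orthogonal arrays are a standard way to reproduce low-order ANOVA terms (Owen, 1992). Orthogonal expansions give worst-case variance bounds for i.i.d.\ cross-validation in arXiv:2612.41595 and arXiv:2612.42377, and the constant $1/\eu$ appears in the former. Our least favourable learners descend from parity examples such as those of Kearns and Ron (1999). The main new step reduces the whole adaptive multiway experiment to three Gaussian observations. It uses learners that can overfit a cell after seeing any one of its clusters, and whose noise depends on products of treatment signs along transversals of the training array.

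Section~\ref{sec:setup} fixes the sampling model. Section~\ref{sec:gmm} treats two-fit GMM, and Section~\ref{sec:minimax} contains the minimax theory. Section~\ref{sec:ineq} states the inequality behind the sharp constants. All proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

Fix $K\ge1$ and write $[j]=\{1,\dots,j\}$. We observe $W_\bi$ for $\bi\in[N_1]\times\dots\times[N_K]$, and set $N=\prod_kN_k$ and $n=\min_kN_k$. The observations take values in a standard Borel space, have common law $P$, and are part of an infinite array with two properties.
\begin{enumerate}
\item[(SE)] Permuting the indices separately in each dimension preserves the law of the array.
\item[(D)] Two sets of cells with no index in common in any dimension are independent.
\end{enumerate}
By the Aldous--Hoover--Kallenberg representation (Kallenberg, 2005, Corollary 7.35), $W_\bi$ is a fixed function of i.i.d.\ variables $U_{\bm j}$ whose labels $\bm j$ range over
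\[
I(\bi)=\{\bi\odot\be:\be\in\{0,1\}^K\setminus\{\bm0\}\},
\]
where $\odot$ is the coordinatewise product.

A square-integrable function $\zeta$ of finitely many $U_{\bm j}$ has an orthogonal expansion $\zeta=\sum_A\zeta^A$ over sets $A$ of labels. The term $\zeta^A$ depends only on the variables in $A$ and integrates to zero in each of them (Efron and Stein, 1981). For $\zeta=f(W_\bi)$ and $\be\ne\bm0$, let $\pi_\be f$ be the sum of the terms for which the supports of the labels in $A$ have union equal to the support of $\be$. These are the Hoeffding projections of Chiang, Kato and Sasaki (2023). We write $|\be|=\sum_ke_k$ and let $\be_k$ be the $k$th unit vector.

\subsection*{Boxes and fits}
A \emph{deletion} is a tuple $B=(B_1,\dots,B_K)$ of possibly empty sets $B_k\subset[N_k]$. We also write $B$ for the box $\prod_kB_k$, and call it an \emph{$m$-box} if every side has $m$ elements. The retained cells are $B^\circ=\prod_k([N_k]\setminus B_k)$. A \emph{learner} maps finite sub-arrays measurably to nuisance functions, and $\hat\eta_B$ is its output on $B^\circ$. By (D), $\hat\eta_B$ is independent of the observations in $B$. Averages over $B$ and over all cells are denoted by $\E_B$ and $\E_N$. Throughout, $1\le m\le n/2$.

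\subsection*{Norms}
Fix an order $r\in[K]$. For an array of numbers $a$, let $\Pi_\be a$ be obtained by centring along the dimensions with $e_k=1$ and averaging along the others. Define
\begin{align*}
\|f\|_{P,*}^2&=(Pf)^2+\sum_{\be\ne\bm0}n^{(r-|\be|)_+}\,\E(\pi_\be f)^2,\\
\|a\|_{N,*}^2&=(\E_Na)^2+\sum_{\be\ne\bm0}m^{(r-|\be|)_+}\,\E_N(\Pi_\be a)^2 .
\end{align*}
We identify $f$ with the array $(f(W_\bi))_\bi$, and sum over coordinates if $f$ is a vector. For $r=1$ these are just the population and empirical $L_2$ norms. For $r\ge2$, a bound on them forces effects involving fewer than $r$ dimensions to be small. For example, with $K=r=2$, a centred score has $\|f\|_{P,*}=\|f\|_{P,2}$ if the cells are independent, or if it is a product of centred row and column shocks as in Menzel (2021).

\section{Two-Fit Debiased Machine Learning for GMM}\label{sec:gmm}

Let $\psi(W,\theta,\eta)$ be a fixed-dimensional vector of moments for a fixed-dimensional parameter $\theta_0\in\Theta$, with nuisance function $\eta_0$. Put
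\[
\psi_0=\psi(\cdot,\theta_0,\eta_0),\qquad f(\eta)=\psi(\cdot,\theta_0,\eta)-\psi_0 .
\]
The law, the moments and the learner may change with $n$. The estimator has three steps.
\begin{enumerate}
\item Compute a \emph{proxy} $\tilde\eta$, for instance the full-sample fit.
\item Draw an $m$-box $B$ uniformly, independently of the data and of $\tilde\eta$, and compute $\hat\eta_B$.
\item Let $\hat\theta$ minimise $\hat\psi(\theta)'\hat\Upsilon\hat\psi(\theta)$ for a symmetric weighting matrix $\hat\Upsilon$, where
\begin{equation}\label{eq:moment}
\hat\psi(\theta)=\E_N\psi(W,\theta,\tilde\eta)+\E_B\bigl[\psi(W,\theta,\hat\eta_B)-\psi(W,\theta,\tilde\eta)\bigr].
\end{equation}
\end{enumerate}
With the full-sample proxy, the first term of \eqref{eq:moment} is the moment of Chen and Chiang (2026).

\begin{assumption}\label{as:gmm}
The following hold, with bounds that do not depend on $n$.
\begin{enumerate}[(i)]
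\item The array satisfies (SE) and (D), $P\psi_0=0$, and $\|\psi_0\|_{P,*}=O(1)$.
\item $\psi$ is continuously differentiable in $\theta$ on a ball $\mathcal N\subset\Theta$ of fixed radius around $\theta_0$. On this ball, for some function $\Lambda$ and $\alpha>0$,
\[
\|\partial_\theta\psi(W,\theta,\eta_0)-\partial_\theta\psi(W,\theta_0,\eta_0)\|\le\Lambda(W)\|\theta-\theta_0\|^\alpha .
\]
The functions $\psi_0$, $\partial_\theta\psi(\cdot,\theta_0,\eta_0)$ and $\Lambda$ have bounded moments of some order above two. The matrix $J_0=-P\partial_\theta\psi(\cdot,\theta_0,\eta_0)$ has full column rank, with singular values bounded away from zero.
\item $Pf(\hat\eta_B)=o_P(n^{-r/2})$ and $\|f(\hat\eta_B)\|_{P,*}+\|f(\tilde\eta)\|_{N,*}=o_P((m/n)^{r/2})$.
\item $P\dot f(\hat\eta_B)+\E_N\dot f(\tilde\eta)^2=o_P(1)$, where
\[
\dot f(\eta)=\sup_{\theta\in\mathcal N}\|\partial_\theta\psi(\cdot,\theta,\eta)-\partial_\theta\psi(\cdot,\theta,\eta_0)\|.
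\]
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) are regularity conditions on the model. The first part of (iii) is the usual consequence of Neyman orthogonality. The remaining conditions concern accuracy alone.

For variance estimation, let $\hat s_\bi=\psi(W_\bi,\hat\theta,\tilde\eta)$, $\hat J=-\partial_\theta\hat\psi(\hat\theta)$ and $\hat M=(\hat J'\hat\Upsilon\hat J)^{-1}\hat J'\hat\Upsilon$. Set $\hat V=\hat M\hat\Psi\hat M'$, where
\[
\hat\Psi=\frac n{N^2}\sum_{k=1}^K\sum_{\bi,\bm j}1\{i_k=j_k\}\,\hat s_\bi\hat s_{\bm j}' .
\]

\begin{theorem}[Asymptotic linearity and normality with two fits]\label{thm:gmm}
Let Assumption~\ref{as:gmm} hold, $\hat\theta-\theta_0\overset p\to0$, and $\hat\Upsilon\overset p\to\Upsilon$ for a positive definite $\Upsilon$. Put $M_0=(J_0'\Upsilon J_0)^{-1}J_0'\Upsilon$.
\begin{enumerate}[(i)]
\item $\hat\theta-\theta_0=M_0\,\E_N\psi_0+o_P(n^{-r/2})$.
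\item Suppose also that $r=1$, that $n/N_k\to\mu_k$ for each $k$, and that $\Psi_0=\sum_k\mu_k\Var(\pi_{\be_k}\psi_0)$ has eigenvalues bounded away from zero. Then, with $V_0=M_0\Psi_0M_0'$,
\[
V_0^{-1/2}\sqrt n(\hat\theta-\theta_0)\overset d\to N(0,I),\qquad \hat V-V_0\overset p\to0 .
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:gmm} for the proof. Its starting point is the identity
\begin{equation}\label{eq:identity}
\hat\psi(\theta_0)=\E_N\psi_0+Pf(\hat\eta_B)+(\E_B-P)f(\hat\eta_B)-(\E_B-\E_N)f(\tilde\eta).
\end{equation}
The oracle score is averaged over the whole array, and only the errors are averaged over the small box. The third term is centred given the retained data. The fourth is centred given all of the data, however $\tilde\eta$ was produced.

\begin{corollary}[Two implementations]\label{cor:two}
Let $r=1$ and let Assumption~\ref{as:gmm}(i)--(ii) hold. Suppose that, for a constant $C$ and every $\eta$ the learner can return,
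\[
\|Pf(\eta)\|\le C\|\eta-\eta_0\|_{P,2}^2,\qquad \|f(\eta)\|_{P,2}+\|\dot f(\eta)\|_{P,2}\le C\|\eta-\eta_0\|_{P,2}.
\]
Suppose that each fit below has $L_2(P)$ error $o_P(\ell^{-1/4})$, where $\ell$ is the shortest side of its training box. Then Assumption~\ref{as:gmm}(iii)--(iv) hold in either of the following cases.
\begin{enumerate}[(a)]
\item $m=\lceil n^{1/2}\rceil$, and $\tilde\eta$ is the full-sample fit, with $\E_N\|f(\tilde\eta)\|^2=o_P(n^{-1/2})$ and $\E_N\dot f(\tilde\eta)^2=o_P(1)$.
\item $m=\lceil n^{2/3}\rceil$, $\tilde\eta$ is trained on a fixed $m$-box $B'$, and Steps 2 and 3 are applied to the sub-array $(B')^\circ$.
\end{enumerate}
\end{corollary}

Case (b) has no in-sample condition, so it permits learners that interpolate. Its two training sets are disjoint, and together they are smaller than the full sample. The fit that determines the bias still uses a fraction $1-O(n^{-1/3})$ of the cells.

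\section{The Minimax Value of Refitting}\label{sec:minimax}

Let $W=(Y,D,X)$, with $D\in\{0,1\}$ and $X$ in an uncountable standard Borel space. Write $\eta=(\mu_0,\mu_1,p)$ for the two outcome regressions and the propensity score, and let
\[
\phi(W,\eta)=\mu_1(X)-\mu_0(X)+\frac{D\{Y-\mu_1(X)\}}{p(X)}-\frac{(1-D)\{Y-\mu_0(X)\}}{1-p(X)} .
\]
Put $\phi_0=\phi(\cdot,\eta_0)$ and $f(\eta)=\phi(\cdot,\eta)-\phi_0$. The target is the average treatment effect $\theta_0=P\phi_0$. We assume that $N_1=\dots=N_r=n$. This holds for balanced arrays and, after reordering the dimensions, for every array when $r=1$.

Fix $\sigma>0$ and let $0\le b\le\delta\le\tau\le1$ with $\delta>0$. A deletion is \emph{admissible} if $|B_k|\le m$ for all $k$. Let $\calM$ contain every pair of an array law satisfying (SE) and (D) and a deterministic learner with the following properties. The outcome is square integrable, the true and fitted propensities lie in $[1/4,3/4]$, and $\|\phi_0-\theta_0\|_{P,*}\le\sigma$. For every admissible $B$,
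\begin{equation}\label{eq:class}
\E\{Pf(\hat\eta_B)\}^2\le b^2,\qquad \E\|f(\hat\eta_B)\|_{P,*}^2\le\delta^2,\qquad \E\|f(\hat\eta_B)\|_{N,*}^2\le\tau^2 .
\end{equation}
The oracle estimator $\E_N\phi_0$ has worst-case risk $\sigma^2/n^r$ over this class.

An \emph{$L$-fit procedure} observes the data and selects $L$ admissible deletions in turn. Each choice may depend on the data, on earlier answers and on private randomisation. The answer to $B$ is the array of predictions $(\hat\eta_B(X_\bi))_\bi$ at all $N$ cells. The procedure has no other access to the learner. Define
\[
\risk_L=\inf_{L\text{-fit procedures}}\ \sup_{\calM}\ \E(\hat\theta-\theta_0)^2 .
\]
For $L\ge2$, our estimator draws independent uniform $m$-boxes $B^1,\dots,B^L$, sets $B^{L+1}=B^1$, and uses each fit as the proxy for the preceding one:
\begin{equation}\label{eq:cyclic}
\hat\theta_L=\frac1L\sum_{\ell=1}^L\Bigl\{\E_{B^\ell}\phi(W,\hat\eta_{B^\ell})+(\E_N-\E_{B^\ell})\phi(W,\hat\eta_{B^{\ell+1}})\Bigr\}.
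\end{equation}

\subsection{Main results}

\begin{theorem}[Minimax risk for every number of fits]\label{thm:rate}
In the setting above, with constants depending only on $K$ and $\sigma$,
\begin{align}
\risk_1&\asymp\frac1{n^r}+b^2+\min\Bigl\{\tau^2,\frac1{m^r}\Bigr\},\label{eq:rate1}\\
\risk_L&\asymp\frac1{n^r}+b^2+\frac{\delta^2}{m^r}+\frac{\tau^2}{Lm^r}\qquad\text{for all }L\ge2.\label{eq:rateL}
\end{align}
The estimator $\hat\theta_L$ attains \eqref{eq:rateL}.
\end{theorem}

The upper bounds of this section are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

Write $S=n/m$ and suppose that $b=O(n^{-r/2})$. With $L\ge2$ fits, the oracle rate is attainable if and only if $S^r\delta^2=O(1)$ and $L\gtrsim S^r\tau^2$. Take, for example, $\tau\asymp\delta\asymp n^{-r/4}$ and $m=o(n)$. One fit then never attains the oracle rate. Two fits attain it if $m\gtrsim\sqrt n$, and no number of fits does if $m=o(\sqrt n)$. This threshold is the same at every order of degeneracy.

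\begin{theorem}[Sharp constants]\label{thm:exact}
Let $m\to\infty$, $m/n\to0$, $\tau\to0$ and $b=o(n^{-r/2})$.
\begin{enumerate}[(i)]
\item If $\tau=\delta$, then
\[
\risk_2=(1+o(1))\Bigl\{\frac{\sigma^2}{n^r}+\frac{2\delta^2}{m^r}\Bigr\}.
\]
\item If $r\in\{1,K\}$, $\tau^2\ge(2^r-1)\delta^2$ and $L\to\infty$ at any rate, then, with $\eu=\exp(1)$,
\[
\risk_L=(1+o(1))\Bigl\{\frac{\sigma^2}{n^r}+\frac{\delta^2}{(\eu m)^r}+\frac{\tau^2}{Lm^r}\Bigr\}.
\]
\end{enumerate}
In both cases $\hat\theta_L$ attains the constant.
\end{theorem}

The restriction on $r$ in (ii) is vacuous for two-way clustering. For $r=1$ and $\tau=\delta$, passing from two fits to arbitrarily many divides the overfitting term by $2\eu$, and by no more.

\begin{remark}[The least favourable models]\label{rem:lfm}
The lower bounds use partially linear models with a constant treatment effect. The learners are artificial and are tailored to the law, as is usual in structure-agnostic bounds, so a particular learner may do better. The class $\calM$ is defined through score errors and does not bound $\E Y^2$ uniformly. However, if $b\le\delta^2$ and the rate in Theorem~\ref{thm:rate} is $O(\delta^2)$, the pairs used to prove it can be chosen with $\E Y^2=O(1)$ and $\E\|\hat\eta_B-\eta_0\|_{P,2}^2=O(\delta^2)$. This is checked at the end of Appendix~\ref{app:lower}.
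\hfill$\lozenge$
\end{remark}

\subsection{Learners that are inaccurate in sample}

When $\tau$ does not vanish, the required number of fits can be found exactly. Call $\mathcal C\subset[S]^K$ an \emph{orthogonal array} of strength $r$ and index one if its projection on any $r$ coordinates is a bijection onto $[S]^r$. For every $S$, examples are the diagonal when $r=1$, the tuples summing to zero modulo $S$ when $r=K-1$, and $[S]^K$ when $r=K$. These cover all cases with $K\le3$. If $S\ge K$ is a prime power, evaluating the polynomials of degree below $r$ at $K$ field elements gives an example for every $r$ (Bush, 1952).

Let $m=n/S$ be an integer, and split $[n]$ into folds $T_1,\dots,T_S$ of size $m$. For $c\in\mathcal C$ put $B(c)=\prod_kT_{c_k}$, and define
\[
\hat\theta_{\mathcal C}=S^{-r}\sum_{c\in\mathcal C}\E_{B(c)}\phi(W,\hat\eta_{B(c)}).
\]

\begin{theorem}[Exact number of fits]\label{thm:oa}
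Fix $\tau\in(0,1]$ and integers $S\ge2$ and $L\ge1$. Let $m=n/S\to\infty$, $\delta\to0$ and $b=o(n^{-r/2})$.
\begin{enumerate}[(i)]
\item If $L<S^r$, then $\liminf n^r\risk_L>\sigma^2$.
\item If $L\ge S^r$ and an orthogonal array $\mathcal C$ of strength $r$ and index one exists, then $n^r\risk_L\to\sigma^2$. The estimator $\hat\theta_{\mathcal C}$ attains this limit even if the in-sample bound is dropped from \eqref{eq:class}.
\end{enumerate}
\end{theorem}

With three dimensions and five folds, the count is $5$, $25$ or $125$ according as $r$ is $1$, $2$ or $3$. For $r=1$ the evaluated blocks form a transversal, a block version of the sets in Lemma 1 of Chen and Chiang (2026). Part (i) is consistent with Corollary~\ref{cor:two}(b), whose small pilot fit is not admissible here.

\section{A Leave-Box-Out Inequality under Separate Exchangeability}\label{sec:ineq}

Averaging over many held-out boxes does not make the evaluation noise vanish, because the cells held out by one fit are used to train another. The following inequality bounds what remains. It involves no entropy condition.

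\begin{theorem}[Leave-box-out inequality]\label{thm:ineq}
Let (SE) and (D) hold. For each $m$-box $B$, let $f_B$ be a real function determined by the observations in $B^\circ$, with $\E\|f_B\|_{P,*}^2\le\delta^2$. Let $F$ be the average of $(\E_B-P)f_B$ over all $m$-boxes.
\begin{enumerate}[(i)]
\item If $m\ge2$ and $r\in\{1,K\}$, then
\[
\E F^2\le\frac{\delta^2}{m^r}\Bigl\{\Bigl(\frac{m\,\eu^{m/n-1}}{m-1}\Bigr)^r+\frac mn+\frac1m\Bigr\}.
\]
\item For every $r$ and every fixed function $g$,
\[
|\E[F\,(\E_N-P)g]|\le2^{K/2}\,\delta\,\|g\|_{P,*}\,n^{-r}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:ineq} for the proof. By Theorem~\ref{thm:exact}(ii), the limiting constant $\eu^{-r}$ in (i) cannot be improved.

\section{Conclusion}

Under accuracy conditions alone, two fits give oracle inference in smooth, non-degenerate GMM models with any fixed number of clustering dimensions. For the average treatment effect, the minimax risk separates two costs of overfitting. In-sample error can be offset by more fits, whereas out-of-sample error requires a larger held-out box. Both costs are governed by the order of degeneracy.

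Our lower bounds concern one parameter and procedures that see predictions at the observed cells. For $r\ge2$ we obtain risk bounds and an oracle expansion, but do not construct confidence intervals. Sharp constants in the cases left out of Theorem~\ref{thm:exact}, and the finite-sample choice of $m$, remain to be studied.

\appendix
\section{Proofs of the Main Results}

We write $\|\zeta\|_2=(\E\zeta^2)^{1/2}$. The proofs use Lemmas~\ref{lem:box} and~\ref{lem:gauss}, which are proved in Appendix~\ref{app:aux}.

\subsection{Proofs of Theorem~\ref{thm:gmm} and Corollary~\ref{cor:two}}\label{app:gmm}

\textbf{Step 1.} In \eqref{eq:identity}, apply Lemma~\ref{lem:box}(i) conditionally on $B$ and the retained data. Apply Lemma~\ref{lem:box}(ii) conditionally on all of the data and $\tilde\eta$. By Chebyshev's inequality, the last two terms are $O_P(m^{-r/2}\|f(\hat\eta_B)\|_{P,*})$ and $O_P(m^{-r/2}\|f(\tilde\eta)\|_{N,*})$. Assumption~\ref{as:gmm}(i) and (iii) give
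\[
\hat\psi(\theta_0)=\E_N\psi_0+o_P(n^{-r/2}),\qquad \E_N\psi_0=O_P(n^{-r/2}).
\]

\textbf{Step 2.} Uniformly in $\theta\in\mathcal N$,
\[
\|\partial_\theta\hat\psi(\theta)-\E_N\partial_\theta\psi(W,\theta,\eta_0)\|\le\E_N\dot f(\tilde\eta)+\E_B\dot f(\tilde\eta)+\E_B\dot f(\hat\eta_B).
\]
Under the same conditioning, the last two terms have means $\E_N\dot f(\tilde\eta)$ and $P\dot f(\hat\eta_B)$. The bound is therefore $o_P(1)$. Also $\E_N\Lambda=O_P(1)$, and $\E_N\partial_\theta\psi(W,\theta_0,\eta_0)=-J_0+o_P(1)$ by Lemma~\ref{lem:box}(i) with $r=1$. Hence $-\partial_\theta\hat\psi=J_0+o_P(1)$ uniformly on the segment from $\theta_0$ to $\hat\theta$. Let $\bar J$ be its average along that segment. With probability tending to one, the first-order condition gives
\[
\hat\theta-\theta_0=(\hat J'\hat\Upsilon\bar J)^{-1}\hat J'\hat\Upsilon\hat\psi(\theta_0),
\]
and (i) follows from Step 1.

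\textbf{Step 3.} Let $r=1$. Projections of order at least two contribute $O_P(n^{-1})$ to $\E_N\psi_0$. The rest is a sum of $K$ independent averages of i.i.d.\ centred vectors, with bounded moments of an order above two. Its variance multiplied by $n$ is $\Psi_0+o(1)$. Lyapunov's theorem and the Cram\'er--Wold device give normality.

Next, pointwise on the event $\hat\theta\in\mathcal N$,
\[
\|\hat s-\psi_0\|\le\|f(\tilde\eta)\|+\|\hat\theta-\theta_0\|\bigl\{\dot f(\tilde\eta)+\|\partial_\theta\psi(\cdot,\theta_0,\eta_0)\|+\Lambda\|\hat\theta-\theta_0\|^\alpha\bigr\}.
\]
Thus $\E_N\|\hat s-\psi_0\|^2=o_P(1)$. The $k$th summand of $\hat\Psi$ is $n/N_k$ times the average outer product of the cluster means of $\hat s$ in dimension $k$. By the Jensen and Cauchy--Schwarz inequalities, replacing $\hat s$ by $\psi_0$ changes it by $o_P(1)$. Lemma 7 of Chen and Chiang (2026) states that, under (SE), (D) and bounded moments of an order above two, this average outer product for $\psi_0$ equals $\E[\psi_0(W_\bi)\psi_0(W_{\bm j})']+o_P(1)$, where $\bi$ and $\bm j$ agree only in coordinate $k$. That expectation is $\Var(\pi_{\be_k}\psi_0)$. Hence $\hat\Psi-\Psi_0=o_P(1)$, and Step 2 completes the proof of (ii).

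\textbf{The corollary.} In both cases $\hat\eta_B$ has error $o_P(n^{-1/4})$, which gives all conditions involving that fit. In (a), the conditions on $\tilde\eta$ are assumed. In (b), $\tilde\eta$ is independent of the sub-array on which it is evaluated. By Markov's inequality, the empirical norms of $f(\tilde\eta)$ and $\dot f(\tilde\eta)$ are $o_P(m^{-1/4})$, and $m^{-1/4}\asymp(m/n)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}

Let $\E_\star$ denote averaging over a uniform $m$-box $B$ and a uniform cell $\bi\in B$. Put $\zeta_{B,\bi}=f_B(W_\bi)-Pf_B$, so that $F=\E_\star\zeta_{B,\bi}$. For a set $A$ of labels, let $A_k$ be the set of their non-zero $k$th coordinates. Write $H_k=|A_k\cap B_k|$ and $H=\sum_kH_k$.

The variable $\zeta_{B,\bi}$ depends only on the labels in $I(\bi)$ and those of the retained cells. It is centred given the latter. Thus $\zeta_{B,\bi}^A=0$ outside the event
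\[
\mathcal G_A=\{H\ge1,\ A_k\cap B_k\subset\{i_k\}\text{ for every }k\}.
\]
For a non-zero term, $\{k:H_k=1\}$ is the union of the supports of the labels in $A\cap I(\bi)$. By the definition of $\pi_\be$, for each $(B,\bi)$,
\[
\sum_An^{(r-H)_+}\|\zeta_{B,\bi}^A\|_2^2=\sum_{\be\ne\bm0}n^{(r-|\be|)_+}\E(\pi_\be f_B)^2\le\delta^2 .
\]
Put $q(A)=\E_\star[1_{\mathcal G_A}n^{-(r-H)_+}]$. By the Cauchy--Schwarz inequality,
\[
\|F^A\|_2^2\le q(A)\,\E_\star\bigl[n^{(r-H)_+}\|\zeta^A_{B,\bi}\|_2^2\bigr].
\]
Consequently, for any family $\mathcal A$ of label sets,
\begin{equation}\label{eq:count}
\sum_{A\in\mathcal A}\|F^A\|_2^2\le\delta^2\max_{A\in\mathcal A}q(A).
\end{equation}

For (i), given $B$, the event $\mathcal G_A$ has probability $m^{-H}$ if $\max_kH_k=1$, and zero otherwise. Separating the cases $H=r$, $H<r$ and $H>r$ gives
\[
q(A)\le m^{-r}\bigl\{\Pr(H=r,\ \max\nolimits_kH_k=1)+m/n+1/m\bigr\}.
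\]
The $H_k$ are independent hypergeometric variables with means $x_k=m|A_k|/N_k$. They satisfy $\Pr(H_k=0)\le\eu^{-x_k}$ and, if $A_k$ is non-empty,
\[
\Pr(H_k=1)\le x_k\exp\{-(m-1)(|A_k|-1)/N_k\}\le\eu^{m/n}x_k\eu^{-(1-1/m)x_k}.
\]
Hence $\Pr(H=1)\le\eu^{m/n}x\eu^{-(1-1/m)x}$, where $x=\sum_kx_k$. The maximum of this expression over $x$ is $m\eu^{m/n-1}/(m-1)$, which proves the case $r=1$. For $r=K$, multiply the $K$ bounds on $\Pr(H_k=1)$.

For (ii), the expansion of $(\E_N-P)g$ involves only sets $A$ contained in some $I(\bm j)$, so that $|A_k|\le1$ for all $k$. For these sets, $\mathcal G_A$ and $(H_k)_k=\be$ hold together with probability at most $n^{-|\be|}$. Thus $q(A)\le2^Kn^{-r}$. Combine \eqref{eq:count}, orthogonality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:box}(i). \qed

\subsection{Upper bounds in Theorems~\ref{thm:rate}--\ref{thm:oa}}\label{app:upper}

\textbf{One fit.} By Lemma~\ref{lem:box}, the full-sample estimator has root mean squared error at most $\sigma n^{-r/2}+\tau$. For a fixed $m$-box, $\E_B\phi(W,\hat\eta_B)$ has root mean squared error at most $b+(\sigma+\delta)m^{-r/2}$. The better of the two attains \eqref{eq:rate1}.

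\textbf{At least two fits.} Put
\[
O_\ell=(\E_{B^\ell}-P)f(\hat\eta_{B^\ell}),\qquad I_\ell=(\E_{B^\ell}-\E_N)f(\hat\eta_{B^{\ell+1}}),
\]
and let $\bar O$, $\bar I$ and $\bar b$ be the averages over $\ell$ of $O_\ell$, $I_\ell$ and $Pf(\hat\eta_{B^\ell})$. As in \eqref{eq:identity},
\[
\hat\theta_L-\theta_0=(\E_N-P)\phi_0+\bar b+\bar O-\bar I .
\]
We have $\|\bar b\|_2\le b$. Lemma~\ref{lem:box} gives $\|O_\ell\|_2^2\le\delta^2/m^r$ and $\|I_\ell\|_2^2\le\tau^2/m^r$. Moreover, $I_\ell$ integrates to zero over $B^\ell$ when the data and the other boxes are fixed. If $L\ge3$ and $\ell\ne\ell'$, either $I_{\ell'}$ does not involve $B^\ell$ or $I_\ell$ does not involve $B^{\ell'}$. The $I_\ell$ are then orthogonal, and $\|\bar I\|_2^2\le\tau^2/(Lm^r)$. For $L=2$ the same bound holds with an extra factor of two. This proves the upper bound in \eqref{eq:rateL}.

\textbf{Sharp constants.} Given the data, $\bar O-\bar I$ has mean $F$, defined as in Theorem~\ref{thm:ineq} with $f_B=f(\hat\eta_B)$. Part (ii) of that theorem gives
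\begin{equation}\label{eq:upper}
\|\hat\theta_L-\theta_0\|_2\le b+\Bigl\{\frac{\sigma^2+2^{1+K/2}\sigma\delta}{n^r}+\|\bar O-\bar I\|_2^2\Bigr\}^{1/2}.
\end{equation}
For $L=2$, write $\bar O-\bar I$ as the average of $O_1-I_2$ and $O_2-I_1$. Each difference consists of two orthogonal terms, so $\|\bar O-\bar I\|_2^2\le(\delta^2+\tau^2)/m^r$. This gives the upper bound in Theorem~\ref{thm:exact}(i).

For $L\ge3$, the $O_\ell$ are i.i.d.\ given the data, with mean $F$. Therefore
\[
\|\bar O-\bar I\|_2^2=\E F^2+\|\bar O-F-\bar I\|_2^2\le\E F^2+\frac{(\delta+\tau)^2}{Lm^r}.
\]
As $L\to\infty$, $(\delta+\tau)^2/L=\tau^2/L+o(\delta^2+\tau^2/L)$. Theorem~\ref{thm:ineq}(i) and \eqref{eq:upper} give the upper bound in Theorem~\ref{thm:exact}(ii).

\textbf{Orthogonal arrays.} Replacing every fit in $\hat\theta_{\mathcal C}$ by $\eta_0$ changes it by at most $b+\delta m^{-r/2}=o(n^{-r/2})$ in $L_2$. If $|\be|\le r$, the boxes $B(c)$ give equal weight to all $n^{|\be|}$ index tuples from $[n]$ on the support of $\be$. The projection $\pi_\be\phi_0$ therefore contributes variance $n^{-|\be|}\E(\pi_\be\phi_0)^2$. If $|\be|>r$, it contributes at most $m^{-r-1}\E(\pi_\be\phi_0)^2$. The projections are orthogonal, so the total is at most $\sigma^2n^{-r}+\sigma^2m^{-r-1}$. This proves the upper bound in Theorem~\ref{thm:oa}(ii). \qed

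\subsection{Lower bounds in Theorems~\ref{thm:rate}--\ref{thm:oa}}\label{app:lower}

We use the notation of Lemma~\ref{lem:gauss}, taking $d=1$ whenever $\nu=0$. Below, $c>0$ is a sufficiently small constant depending only on $r$ and $\sigma$. Note that
\[
\lambda_d=\frac dn\prod_{j=1}^{d-1}\Bigl(1-\frac m{n-j}\Bigr).
\]
For $d=\lceil n/(4m)\rceil$, we have $d\le n-m$ and $c_d\le2^r$. The product is at least $1-m(d-1)/(n-d+1)\ge2/3$, so $\lambda_d\ge1/(6m)$. For $d=\lceil n/m\rceil$ with $m\to\infty$ and $m/n\to0$, we have $d\le n-m$ eventually, $m\lambda_d\to1/\eu$ and $c_d\to2^r-1$.

\textbf{The rate.} In Lemma~\ref{lem:gauss} take $s=\sigma/2$, $h=1$, $\kappa=\kappa'=c\tau$, $\nu=c\delta$ and $d=\lceil n/(4m)\rceil$. Its conditions hold with $\kappa\le s$ and $\beta\le1/2$. It gives
\[
\risk_L\gtrsim n^{-r}+\tau^2/(Lm^r)+\delta^2/m^r .
\]

For the term $b^2$, use the law in Step 1 of the proof of that lemma, with $s=\kappa=0$, $\gamma=2c\delta$ and $\theta_0=t=\pm cb$. Then $u\le1/2$. Use the learner with $\hat g\equiv0$. Now $\phi_0=\theta_0$ and $f(\hat\eta_B)=ZG-t$, so the three expectations in \eqref{eq:class} are at most $t^2$, $t^2+2\gamma^2$ and $t^2+2^{r+1}\gamma^2$. Both pairs belong to $\calM$ for every $\omega$. Since $2Y=G$, the data and answers have the same law under the two signs when $\omega$ is uniform and we condition on $\calD$. Letting $M\to\infty$ gives $\risk_L\ge c^2b^2$. This proves \eqref{eq:rateL}.

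\textbf{One fit.} Since $\risk_1\ge\risk_2$, only the last term of \eqref{eq:rate1} remains. Use the same law with $\kappa=s=\sigma/2$ and $\theta_0=t=\pm c\min\{\tau,m^{-r/2}\}$. For a covariate $x$, let $\Delta(x)$ be a product over $k\le r$. Its $k$th factor is $1$ if the $k$th identifier of $x$ is absent from the training data, and $-|B_k|/(n-|B_k|)$ otherwise. Let the learner return
\[
\hat g(x)=g+\kappa\xi+t\{1-\Delta(x)\}\hat Z(x),
\]
with $\hat Z$ as in Step 2 of that proof. The last term is zero when no identifier is recognised.

On the observed array, $\Delta$ is centred along each of the first $r$ dimensions, and
\[
\sum_{\bi\in[n]^r}\Delta(X_\bi)^2=\prod_{k\le r}\frac{n|B_k|}{n-|B_k|}\le(2m)^r .
\]
Hence $\|t(1-\Delta)\|_{N,*}^2\le2t^2$. By \eqref{eq:error}, both pairs belong to $\calM$ if $\gamma$ is large.

Make $\omega$ uniform, condition on $\calD$ and reveal every $G_\bi$. The data then have a law free of $t$, and determine $y_\bi=Z_\bi(\kappa\xi_\bi+V_\bi)$. Given the data and the chosen deletion, the answer is equivalent to the independent variables
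\[
y_\bi/2-Z_\bi\{\hat g(X_\bi)-G_\bi\}\sim N(t\Delta(X_\bi),s^2/2).
\]
The Kullback--Leibler divergence between the two signs is at most $4t^2(2m)^r/s^2\le1/2$. Pinsker's inequality and the two-point bound give $\risk_1\gtrsim t^2$ as $M\to\infty$. This proves \eqref{eq:rate1}.

\textbf{Sharp constants.} Fix $\epsilon\in(0,1)$ and take $s=(1-\epsilon)\sigma$ and $h=1/\epsilon$. For Theorem~\ref{thm:exact}(i), take $\kappa=(1-\epsilon)\delta$, $\kappa'=2\kappa$ and $\nu=0$. Conditions \eqref{eq:slack} hold eventually and $\beta\to0$. Thus
\[
v_1\sim(1-\epsilon)^2\sigma^2/n^r,\qquad v_2\sim2(1-\epsilon)^2\delta^2/m^r .
\]
For (ii), take $d=\lceil n/m\rceil$, $\nu=(1-\epsilon)\delta$ and
\[
\kappa=\kappa'=(1-\epsilon)\{\tau^2-(2^r-1)\delta^2\}^{1/2}.
\]
Again \eqref{eq:slack} holds eventually and $v_1$ is as above. Now $v_2=(1+o(1))\kappa^2/(Lm^r)$ and $v_3\sim\nu^2/(\eu m)^r$. Since $L\to\infty$, the term in $v_2$ involving $\delta^2$ is $o(v_3)$. In both cases, let $n\to\infty$ and then $\epsilon\to0$.

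\textbf{The exact count.} Keep $s$ and $h$ as in the last paragraph, and take $\nu=0$ and $\kappa=\kappa'=2^{-r}\tau$. Conditions \eqref{eq:slack} hold for large $m$, and
\[
n^r(v_1+v_2)=s^2\Bigl\{1+\frac{\kappa^2}{s^2+\kappa^2}\Bigl(\frac{S^r}L-1\Bigr)\Bigr\}.
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves Theorem~\ref{thm:oa}(i). Taking instead $\kappa=\kappa'=0$ gives $\liminf n^r\risk_L\ge\sigma^2$ for every $L$, which completes (ii).

\textbf{The claim in Remark~\ref{rem:lfm}.} In the constructions for Theorem~\ref{thm:rate}, $t^2+\theta_0^2$ is at most a constant times the stated rate. If that rate is $O(\delta^2)$, a sufficiently large constant $\gamma$ gives $u\le c\delta$, which is all that the membership checks require. In the construction for $b^2$, we have $\gamma=O(\delta)$ and $u\le\delta/2$ if $b\le\delta^2$. So $\E Y^2=O(1)$ throughout. The propensity error is at most $u$, and each regression error is at most $|\theta_0|+|g+\kappa\xi-\hat g|$. Both are $O(\delta)$ in $L_2$. \qed

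\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Averages over boxes]\label{lem:box}\leavevmode
\begin{enumerate}[(i)]
\item Under (SE) and (D), for a fixed function $f$ and a fixed $m$-box $B$,
\[
\Var(\E_Bf)\le\|f\|_{P,*}^2/m^r,\qquad\Var(\E_Nf)\le\|f\|_{P,*}^2/n^r .
\]
\item For a fixed array $a$ and a uniform $m$-box $B$, $\E_Ba$ has mean $\E_Na$ and variance at most $\|a\|_{N,*}^2/m^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Projections attached to different values of $\bi\odot\be$ involve disjoint families of label sets and are orthogonal. Hence $\Var(\E_Bf)=\sum_{\be\ne\bm0}m^{-|\be|}\E(\pi_\be f)^2$, and similarly for $\E_N$. This gives (i).

For (ii), $\E_Ba=\langle\bigotimes_kz_k,a\rangle$ with independent vectors $z_k=1_{B_k}/m$, whose entries have mean $1/N_k$. The matrix $N_k\E z_kz_k'$ has eigenvalue $1$ on constants and $(N_k-m)/\{m(N_k-1)\}\le1/m$ on their orthogonal complement. The variance is therefore at most $\sum_{\be\ne\bm0}m^{-|\be|}\E_N(\Pi_\be a)^2$.
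\end{proof}

\begin{lemma}[Reduction to three Gaussian observations]\label{lem:gauss}
In the setting of Section~\ref{sec:minimax}, let $0<s<\sigma$, $0\le\kappa\le\kappa'$, $\nu\ge0$, $h>0$ and $d\in[n-m]$. Put
\begin{gather*}
\beta=\frac{\kappa\kappa'}{s^2+\kappa^2},\qquad a_d=\binom{n-m-1}{d-1},\qquad\lambda_d=a_d\Big/\binom nd,\\
c_d=(1+md/n)^r-(md/n)^r+(d/n)^r .
\end{gather*}
Suppose that $\beta<1$ and
\begin{equation}\label{eq:slack}
\begin{gathered}
(\kappa'-\kappa)^2+\nu^2<\delta^2,\\
(1+m/n)^r\max\{\kappa,\kappa'-\kappa\}^2+8h^2\kappa'^2/m+c_d\nu^2<\tau^2 .
\end{gathered}
\end{equation}
Then $\risk_L\ge(v_1+v_2+v_3)/(1+10/h^2)$ for every $L$, where
\[
v_1=\frac{(1-\beta)^2(s^2+\kappa^2)}{n^r},\qquad v_2=\frac{\kappa'^2s^2}{(s^2+\kappa^2)Lm^r},\qquad v_3=\nu^2\lambda_d^r .
\]
\end{lemma}

\begin{proof}
Our arrays are constant along the last $K-r$ dimensions, so we index cells by $[n]^r$ and write $B$ for $B_1\times\dots\times B_r$. The construction uses a scale $\gamma$ and an integer $M$. We choose $\gamma$ in Step 4 and let $M\to\infty$ with everything else fixed.

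\emph{Step 1 (laws).} Give cluster $j$ in dimension $k\le r$ an identifier $C_{k,j}$, uniform on $(0,1)$, and two uniform signs $Z_{k,j}$ and $\varepsilon_{k,j}$. Call $\lceil MC_{k,j}\rceil$ its \emph{rounded identifier}. Give each cell variables $\xi\sim N(0,1)$, $V\sim N(0,s^2)$, and $G$ with density $\eu^{-|x|/\gamma}/(2\gamma)$. All of these are independent. For real parameters $\theta_0$ and $t$, define at cell $\bi$
\[
Z=\prod_{k\le r}Z_{k,i_k},\quad D=\frac{1+Z}2,\quad g=G-tZ,\quad 2Y=\theta_0Z+g+\kappa\xi+V .
\]
Let $\iota:\R^2\to(0,1)^2$ be a homeomorphism and let $\omega$ be a map from $[M]^r$ to $[0,1)^2$. The covariate, embedded in the given Borel space, is
\[
X=\Bigl((C_{k,i_k},\,Z\varepsilon_{k,i_k})_{k\le r},\ \ \iota(g,\xi)+\omega\bigl((\lceil MC_{k,i_k}\rceil)_{k\le r}\bigr)\bmod1\Bigr).
\]
For each fixed $\omega$ this array satisfies (SE) and (D), and $X$ determines $(g,\xi)$.

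Within one cell, the identifiers, the products $Z\varepsilon_{k,i_k}$ and $\xi$ are jointly independent of $(Z,g,V)$. The outcome regression is $(\theta_0Z+g+\kappa\xi)/2$, so the average treatment effect is $\theta_0$. Put $u=|t|/\gamma$. The log density of $G$ is $1/\gamma$-Lipschitz, so the conditional odds of treatment lie in $[\eu^{-2u},\eu^{2u}]$. Let $p_Z$ be the conditional probability, given $X$, of the treatment received. If $u\le1/2$, then
\[
p_Z\in[1/4,3/4],\qquad|1-1/(2p_Z)|\le(\eu^{2u}-1)/2\le2u .
\]
The oracle score is $\phi_0=\theta_0+ZV/(2p_Z)$. All our learners return $\hat\eta_B=(\hat g/2,\hat g/2,1/2)$ for some function $\hat g$. Substitution gives
\begin{equation}\label{eq:error}
f(\hat\eta_B)=Z(g+\kappa\xi-\hat g)+ZV\{1-1/(2p_Z)\}.
\end{equation}

\emph{Step 2 (learners).} Write $t=t_1+t_2$. Let $\chi$ be a real array indexed by $r$-tuples of non-empty subsets of $[M]$. The learner has $\omega$, $\chi$ and $t_1$ built in. It recovers $\varepsilon_{k,j}$ for every training cluster by multiplying $Z\varepsilon_{k,j}$ by the observed $Z$.

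Call a covariate $x$ \emph{recognised} if one of its identifiers occurs in the training data in the same dimension. In that case, take the first such dimension, and let $\hat Z(x)$ be the corresponding sign in $x$ multiplied by the recovered $\varepsilon_{k,j}$. Almost surely, an observed cell is recognised exactly when it lies outside $B$, and then $\hat Z=Z$. An independent draw from $P$ is almost surely not recognised.

Next we define a function $\Phi(x)$. For each $k\le r$, choose a set $A_k'$ of $d-1$ training clusters whose identifiers differ from the $k$th identifier of $x$. Let $\mathcal J_k$ be the set of rounded identifiers of these clusters and of $x$ in dimension $k$. Let $\Phi(x)$ be the average, over all such choices, of
\[
\nu\,a_d^{r/2}\,\chi(\mathcal J_1,\dots,\mathcal J_r)\prod_{k\le r}\prod_{j\in A_k'}Z_{k,j}.
\]
The product of signs is observable. It equals the product of $Z$ over $d-1$ cells of $\prod_kA_k'$ that use each of its clusters once, that is, over a transversal. The learner returns
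\[
\hat g(x)=\begin{cases}g+t_1\hat Z(x)+\Phi(x),&x\text{ recognised},\\ g+\kappa'\xi+\Phi(x),&\text{otherwise},\end{cases}
\]
where $(g,\xi)$ are decoded from $x$. On null sets where these rules are undefined, it returns zero.

\emph{Step 3 (prior).} Let the entries of $\omega$ be i.i.d.\ uniform and those of $\chi$ be i.i.d.\ standard normal. Independently, draw $\vartheta_1,\vartheta_2,\vartheta_3$, where $\vartheta_j$ has density proportional to $\cos^2\{\pi x/(2h\sqrt{v_j})\}$ on $|x|\le h\sqrt{v_j}$. If $v_j=0$, put $\vartheta_j=0$. Set
\[
\rho=\vartheta_1/(1-\beta),\qquad t_1=\vartheta_2-\beta\rho,\qquad t_2=\vartheta_3,\qquad\theta_0=\rho+t=\vartheta_1+\vartheta_2+\vartheta_3 .
\]
Since $\beta^2(s^2+\kappa^2)\le\kappa'^2$, we have $|t_1|\le2h\kappa'm^{-r/2}$.

Let $\calD$ be the event that the $n$ rounded identifiers are distinct in each dimension. Its probability is $1-O(1/M)$. For a tuple $A=(A_1,\dots,A_r)$ of $d$-subsets of $[n]$, let $\tilde\chi_A$ be $\nu a_d^{r/2}$ times the corresponding entry of $\chi$, multiplied by $\prod_k\prod_{j\in A_k}Z_{k,j}$. Given $\calD$, these variables are i.i.d.\ $N(0,\nu^2a_d^r)$ and independent of the cluster and cell variables. Moreover,
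\begin{equation}\label{eq:field}
Z_\bi\Phi(X_\bi)=\text{the average of }\tilde\chi_A\text{ over }A\in\prod_{k\le r}\mathcal A_{k,i_k},
\end{equation}
where $\mathcal A_{k,j}$ consists of the $d$-sets that contain $j$ and have all their other elements outside $B_k$. Each $\mathcal A_{k,j}$ has at least $a_d$ members.

\emph{Step 4 (membership in $\calM$).} At an independent draw from $P$, \eqref{eq:error} becomes
\[
f(\hat\eta_B)=-Z(\kappa'-\kappa)\xi-Z\Phi+ZV\{1-1/(2p_Z)\},
\]
where $\Phi$ depends on the new draw only through its identifiers. For every $k\le r$, each term is centred given the latent variables that do not involve dimension $k$. The same is true of $\phi_0-\theta_0$. These functions therefore have only one non-zero projection, of order $r$. It follows that
\[
Pf(\hat\eta_B)=0,\qquad\|f(\hat\eta_B)\|_{P,*}=\|f(\hat\eta_B)\|_{P,2},\qquad\|\phi_0-\theta_0\|_{P,*}\le s(1+2u).
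\]
Unless rounded identifiers coincide, $\Phi$ averages at least $a_d^r$ independent centred variables of variance $\nu^2a_d^r$. Taking the expectation over $\chi$ as well as the data,
\begin{equation}\label{eq:out}
\E\|f(\hat\eta_B)\|_{P,*}^2\le(\kappa'-\kappa)^2+\nu^2+4u^2s^2+O(1/M).
\end{equation}

At the observed cells, $f(\hat\eta_B)=\zeta-t_1(1-1_B)-Z\Phi$, where
\[
\zeta=Z\xi(\kappa-\kappa'1_B)+ZV\{1-1/(2p_Z)\}.
\]
The three parts are orthogonal in expectation, and we bound them in turn.

The entries of $\zeta$ are centred and uncorrelated, with variance at most $\bar v=\max\{\kappa,\kappa'-\kappa\}^2+4u^2s^2$. Thus $\E\,\E_N(\Pi_\be\zeta)^2\le\bar vn^{|\be|-r}$ for $\be\in\{0,1\}^r$, and $\E\|\zeta\|_{N,*}^2\le(1+m/n)^r\bar v$.

All weights in $\|\cdot\|_{N,*}^2$ are at most $m^{r-1}$. The second part therefore has squared norm at most $t_1^2m^{r-1}\le8h^2\kappa'^2/m$.

By \eqref{eq:field}, given $\calD$, the third part has covariance $\nu^2\bigotimes_k\Sigma_k$, where
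\[
(\Sigma_k)_{jj'}=a_d\frac{|\mathcal A_{k,j}\cap\mathcal A_{k,j'}|}{|\mathcal A_{k,j}|\,|\mathcal A_{k,j'}|}.
\]
The diagonal entries are at most $1$. The row sums are at most $d$, because a $d$-set belongs to at most $d$ of the families. Centring in a dimension thus contributes a factor of at most $1$, and averaging contributes at most $d/n$. Hence $\E[\E_N(\Pi_\be(Z\Phi))^2\mid\calD]\le\nu^2(d/n)^{r-|\be|}$, and the weighted sum of these bounds is $c_d\nu^2$. Altogether,
\begin{equation}\label{eq:in}
\E\|f(\hat\eta_B)\|_{N,*}^2\le(1+m/n)^r\bar v+8h^2\kappa'^2/m+c_d\nu^2+O(1/M).
\end{equation}

The prior for $t$ has bounded support. By \eqref{eq:slack}, we can choose $\gamma$ so that $u\le1/2$, $s(1+2u)\le\sigma$, and the limits of the bounds \eqref{eq:out} and \eqref{eq:in} are strictly below $\delta^2$ and $\tau^2$.

It remains to fix $\chi$, since the learners in $\calM$ are deterministic. Given the $\vartheta_j$, each of the last two expectations in \eqref{eq:class} has the form $Q(\chi)=\E[q(\mathcal L,\chi)\mid\chi]$ and does not depend on $\omega$. Here $\mathcal L$ collects the latent variables of the sample and of one new observation. The function $q$ uses only entries of $\chi$ indexed by rounded identifiers in $\mathcal L$. Its second moment given the identifiers is bounded uniformly in $M$. With probability $1-O(1/M)$, two independent copies of $\mathcal L$ share no rounded identifier, and then they use independent entries of $\chi$. Hence $\Var\,Q(\chi)=O(1/M)$. There are finitely many deletions, so the pair belongs to $\calM$ with prior probability tending to one.

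\emph{Step 5 (the information in the fits).} Condition on $\calD$ and the $\vartheta_j$. Distinct cells use distinct entries of $\omega$. The last components of the covariates are therefore i.i.d.\ uniform, independently of $\chi$ and all cluster and cell variables. Reveal to the procedure all cluster variables and every $G_\bi$. These quantities have a law free of the $\vartheta_j$. Define
\[
y_\bi=\rho+Z_\bi(\kappa\xi_\bi+V_\bi),\qquad w_\bi=\beta y_\bi-\kappa'Z_\bi\xi_\bi+t_1 .
\]
The choice of $\beta$ makes $y_\bi$ and $w_\bi$ uncorrelated. Consequently,
\[
y_\bi\sim N(\rho,s^2+\kappa^2),\quad w_\bi\sim N\Bigl(\vartheta_2,\frac{\kappa'^2s^2}{s^2+\kappa^2}\Bigr),\quad t_2-\tilde\chi_A\sim N(\vartheta_3,\nu^2a_d^r)
\]
form three independent i.i.d.\ families, independent of the revealed quantities. The outcomes are $2Y_\bi=G_\bi+Z_\bi y_\bi$. By \eqref{eq:field}, the answer to the deletion $B$ is determined by
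\[
Z_\bi\{\hat g(X_\bi)-G_\bi\}=1_B(\bi)(\beta y_\bi-w_\bi)-\operatorname*{average}_{A\in\prod_k\mathcal A_{k,i_k}}(t_2-\tilde\chi_A).
\]

Reveal all of the first and third families. The $L$ fits then expose at most $Lm^r$ of the $w_\bi$. Each new index is chosen before its value is seen, so the successive new values are i.i.d.\ and independent of everything revealed earlier. The procedure can therefore be simulated from $n^r$ draws from the first family, $Lm^r$ from the second, $\binom nd^r$ from the third, and independent randomisation. By sufficiency, this is equivalent to observing independent variables
\[
N(\vartheta_1,v_1),\qquad N(\vartheta_2,v_2),\qquad N(\vartheta_3,v_3).
\]

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a scalar parameter from below by the reciprocal of the sum of the Fisher informations of the observation and the prior. For $\vartheta_j$ with $v_j>0$, these are $1/v_j$ and $\pi^2/(h^2v_j)$. The three parameters are independent a posteriori, so their Bayes risks add. The Bayes risk for $\theta_0$ given $\calD$ is thus at least $(v_1+v_2+v_3)/(1+10/h^2)$.

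Finally, truncate any estimator to the bounded interval supporting $\theta_0$. On our family of laws this does not increase the loss, and it bounds the loss uniformly in $M$. The events that $\calD$ fails or that the pair lies outside $\calM$ then contribute $o(1)$ to the Bayes risk. Letting $M\to\infty$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bkw} Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023): ``The fundamental limits of structure-agnostic functional estimation,'' arXiv:2305.04116.

\bibitem{blh} Balkus, S. V., H. Laith and N. S. Hejazi (2026): ``On the use of cross-fitting in causal machine learning with correlated units,'' arXiv:2601.10899.

\bibitem{bush} Bush, K. A. (1952): ``Orthogonal arrays of index unity,'' \emph{Annals of Mathematical Statistics}, 23.

\bibitem{cc} Chen, K. and H. D. Chiang (2026): ``Cross-fitting-free debiased machine learning with multiway dependence,'' arXiv:2602.11333.

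\bibitem{csa} Chen, Q., V. Syrgkanis and M. Austern (2022): ``Debiased machine learning without sample-splitting for stable estimators,'' arXiv:2206.01825.

\bibitem{dml} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21.

\bibitem{ckms} Chiang, H. D., K. Kato, Y. Ma and Y. Sasaki (2022): ``Multiway cluster robust double/debiased machine learning,'' \emph{Journal of Business \& Economic Statistics}, 40.

\bibitem{cks} Chiang, H. D., K. Kato and Y. Sasaki (2023): ``Inference for high-dimensional exchangeable arrays,'' \emph{Journal of the American Statistical Association}, 118.

\bibitem{es} Efron, B. and C. Stein (1981): ``The jackknife estimate of variance,'' \emph{Annals of Statistics}, 9.

\bibitem{gl} Gill, R. D. and B. Y. Levit (1995): ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1.

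\bibitem{gr} Gradina, I. (2026): ``Fold design for cross-fitting on networks and panels,'' arXiv:2612.01764.

\bibitem{js} Jin, J. and V. Syrgkanis (2025): ``Structure-agnostic optimality of doubly robust learning for treatment effect estimation,'' \emph{Conference on Learning Theory}; arXiv:2402.14264.

\bibitem{ka} Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.

\bibitem{kr} Kearns, M. and D. Ron (1999): ``Algorithmic stability and sanity-check bounds for leave-one-out cross-validation,'' \emph{Neural Computation}, 11.

\bibitem{kb} Kim, B. and R. F. Barber (2023): ``Black-box tests for algorithmic stability,'' \emph{Information and Inference}, 12.

\bibitem{majv} Magnusson, M., M. R. Andersen, J. Jonasson and A. Vehtari (2020): ``Leave-one-out cross-validation for Bayesian model comparison in large data,'' \emph{International Conference on Artificial Intelligence and Statistics}.

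\bibitem{me} Menzel, K. (2021): ``Bootstrap with cluster-dependence in two or more dimensions,'' \emph{Econometrica}, 89.

\bibitem{nuw} Nachum, I., R. Urbanke and T. Weinberger (2025): ``The structure of cross-validation error: stability, covariance, and minimax limits,'' arXiv:2511.03554.

\bibitem{ow} Owen, A. B. (1992): ``Orthogonal arrays for computer experiments, integration and visualization,'' \emph{Statistica Sinica}, 2.

\bibitem{ssw} S\"arndal, C.-E., B. Swensson and J. Wretman (1992): \emph{Model Assisted Survey Sampling}, Springer.

\bibitem{ve} Velez, A. (2026): ``Debiased machine learning with many cross-fitting folds,'' arXiv:2411.01864, version of August 2026.

\bibitem{cv1} ``The variance of cross-validation in the proportional regime: exact laws and critical learners,'' arXiv:2612.41595.

\bibitem{cv2} ``How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels,'' arXiv:2612.42377.

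\end{thebibliography}
\end{document}
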